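# SHORT CONVERGENCE PROOFS FOR TWO BRANCH-AND-BOUND ALGORITHMS FOR A MODIFIED CONSUMER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two convergence theorems of Muu and Quy for a consumer problem with two bilinear constraints, correcting one clause in each. For their rectangular algorithm, we count halvings of edges. For their decoupling algorithm, we observe that the relaxation is exact. The first theorem follows in full for every positive tolerance, and the second follows in full under an explicit tie-breaking rule. In both cases the algorithm is finite. Without these provisos, the published clause that every cluster point is optimal is false. We give counterexamples, prove a substitute for that clause, and prove all the other assertions.

**Keywords.** Bilinear constraint; Branch-and-bound; Consumer problem; Exact relaxation; Finite termination.

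## 1. Introduction and the problem setting

In the classical consumer problem, a buyer maximizes utility within a budget at known prices. Muu and Quy [6] allow some prices to vary and require a minimum revenue for the producers. Let $x\in\mathbb R^n$ be the quantities sold at the known prices $c$, and $y\in\mathbb R^m$ those sold at the unknown prices $p$. The expenditure is
$$g(x,y,p):=\langle c,x\rangle+\langle p,y\rangle .$$
With revenue level $L$, budget $M>L$ and utility $-f$, the problem is
$$f_*:=\inf\{f(x,y):\ (x,y)\in C,\ p\in P,\ L\le g(x,y,p)\le M\}. \tag{ECP}$$
The set $C$ collects all the constraints on quantities alone, and $P$ is a box or a simplex.

We assume that $C$ is closed and $f$ is continuous. As in [6], the feasible subproblems met by the algorithms are assumed to attain their minima, and infeasible ones have value $+\infty$. In the model of [6], $C$ is polyhedral and $f$ is finite and convex on $\mathbb R^{n+m}$. Our proofs need this only in Remark 2.4. We call $(x,y,p)\in C\times P$ *$\varepsilon$-optimal* if $L-\varepsilon\le g(x,y,p)\le M+\varepsilon$ and $f(x,y)\le f_*+\varepsilon$.

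The main results of [6] are Theorem 2.3, on a rectangular algorithm, and Theorem 3.7, on a decoupling algorithm. For a solvable problem and a tolerance $\varepsilon\ge0$, each makes three assertions.

- **(A)** A finite run returns an $\varepsilon$-optimal point.
- **(B)** In an infinite run, the lower bounds satisfy $\beta_k\nearrow f_*$.
- **(C)** In an infinite run, every cluster point of the iterates is optimal ($\varepsilon$-optimal, for the first algorithm).

We prove (A) and (B) for both algorithms in the setting of [6]. We obtain (C) for the first algorithm when $\varepsilon>0$, and for the second under a tie-breaking rule, by showing that no infinite run exists. **Without these provisos we do not prove (C), because it is false** (Section 4). We show instead that it holds after passing to an explicit subsequence in the first algorithm, and after an explicit correction of the price in the second.

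The proofs in [6], the only ones known to us, extract a nested sequence of partition sets and apply subdivision lemmas quoted from earlier work, including [5, 10]. Here neither lemma is used. The first proof is a count followed by one passage to the limit. The second needs no limit for (A) or (B), since every lower bound $\beta_k$ already equals $f_*$.

The tools are classical. Chord relaxations on rectangles go back to Falk and Soland [2, 9]. The bookkeeping of bounds is standard (see [4]), and counting halvings is a familiar device. Lemma 3.1 applies to a simplex the intermediate value argument behind the Oettli–Prager theorem on interval linear systems [7]; see also Hladík [3]. Dickinson [1] gave counterexamples to other plausible claims about the shrinking of subdivided simplices.

## 2. The rectangular bisection algorithm

Here $P$ is a box and $C$ confines $y$ to a box $Y$. Put $B_0:=Y\times P$. For a subbox $B=\prod_{i=1}^{2m}[a_i,b_i]$ and $t=(y,p)\in B$, define the *gap*
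$$e_B(t):=\sum_{i=1}^{2m}(t_i-a_i)(b_i-t_i). \tag{2.1}$$
The relaxation in [6] writes $\pm\langle p,y\rangle=\frac12\|p\pm y\|^2-\frac12\|t\|^2$ and replaces each $-t_i^2$ by its chord. The chord is lower by the $i$-th term of (2.1), so the relaxed problem is
$$\beta(B):=\min\Big\{f(x,y):\ (x,y)\in C,\ t\in B,\ L-\tfrac12e_B(t)\le g(x,y,p)\le M+\tfrac12e_B(t)\Big\}. \tag{2.2}$$
The *gap of $B$* is the gap at the computed solution of (2.2). Put $\alpha(B):=\beta(B)$ if this gap is at most $\varepsilon$, and $\alpha(B):=+\infty$ otherwise.

**Rectangular bisection (Rule 1).** Halve an edge whose term in (2.1) is largest at the computed solution.

Let $d_1,\dots,d_{2m}$ be the edge lengths of $B_0$. For $\eta>0$, put
$$\delta:=\sqrt{2\eta/m},\qquad N(\eta):=\sum_{i:\,d_i>\delta}\lceil\log_2(d_i/\delta)\rceil .$$

**Lemma 2.1.** *On any branch of the bisection tree, at most $N(\eta)$ bisected boxes have gap greater than $\eta$.*

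*Proof.* If the gap exceeds $\eta$, its largest term exceeds $\eta/(2m)=\delta^2/4$. That term is at most $(b_i-a_i)^2/4$, so the halved edge is longer than $\delta$. On one branch, the $i$-th edge is halved from such a length at most $\lceil\log_2(d_i/\delta)\rceil$ times if $d_i>\delta$, and never otherwise. □

**Algorithm 2.2** ([6, Algorithm 2.2]).

*Initial step.* Set $\alpha_0:=\alpha(B_0)$. Let $\Gamma_0:=\{B_0\}$ if $\beta(B_0)<\alpha_0$, and $\Gamma_0:=\emptyset$ otherwise.

*Iteration $k=0,1,\dots$*

*Step 1.* Stop if $\Gamma_k=\emptyset$. Otherwise select $B^k\in\Gamma_k$ with least $\beta$. Denote its bound, computed solution and gap by $\beta_k$, $(x^k,y^k,p^k)$ and $e_k$.

*Step 2.* Split $B^k$ into $B',B''$ by Rule 1, and set $\alpha_{k+1}:=\min\{\alpha_k,\alpha(B'),\alpha(B'')\}$.

*Step 3.* Form $\Gamma_{k+1}$ by replacing $B^k$ with $B',B''$ and deleting every box with $\beta(B)\ge\alpha_{k+1}$.

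When $\alpha_k$ is finite, the computed point that supplied it is the *incumbent*.

**Theorem 2.3.**

*(i) If the algorithm stops at iteration $k$, then either the incumbent is $\varepsilon$-optimal, or $\alpha_k=+\infty$ and (ECP) is infeasible.*

*(ii) If $\varepsilon>0$, it stops after fewer than $2^{N(\varepsilon)}$ bisections.*

*(iii) If it never stops, then $\liminf e_k=0$, and every cluster point of a subsequence of $\{(x^k,y^k,p^k)\}$ with $e_k\to0$ solves (ECP). If moreover $\{x^k\}$ is bounded, such a cluster point exists and $\beta_k\nearrow f_*$.*

*Proof.* A feasible point with $(y,p)\in B$ has value at least $\beta(B)$. Every feasible point lies over a box of $\Gamma_k$ or over a deleted box, and deleted boxes have $\beta(B)\ge\alpha_k$. Hence
$$\alpha_k\le f_*\ \text{ if }\Gamma_k=\emptyset,\qquad \beta_k=\min\{\beta_k,\alpha_k\}\le f_*\ \text{ otherwise}. \tag{2.3}$$
An incumbent violates the bilinear constraints by at most $\varepsilon/2$, so (i) follows.

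Suppose that $e_0,\dots,e_{K-1}$ all exceed $\eta>0$. The boxes $B^0,\dots,B^{K-1}$ include all their own ancestors, so by Lemma 2.1 they have depth less than $N(\eta)$ in a binary tree. Thus $K<2^{N(\eta)}$. A box with gap at most $\varepsilon$ is deleted as soon as it is created, so $e_k>\varepsilon$ for every $k$. Taking $\eta=\varepsilon$ proves (ii). In an infinite run the count gives $\inf e_k=0$, and hence $\liminf e_k=0$, because every $e_k$ is positive.

Let $(x^k,y^k,p^k)\to(x^*,y^*,p^*)$ and $e_k\to0$ along a subsequence. By (2.2) the limit is feasible. Along this subsequence, (2.3) gives
$$f_*\le f(x^*,y^*)=\lim\beta_k\le f_* ,$$
so the limit is optimal. Such a subsequence exists if $\{x^k\}$ is bounded. Shrinking $B$ cannot increase $e_B(t)$, so $\{\beta_k\}$ is nondecreasing, and the whole sequence then tends to $f_*$. □

Part (iii) applies to the indices at which the gap is smaller than all earlier gaps. Thus (C) becomes true if one reports the iterate with the least gap so far. By Lemma 2.1, part (iii) also applies to every infinite branch.

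**Remark 2.4.** The proof in [6] presupposes a convergent subsequence. When $C$ is polyhedral and $f$ is finite and convex on $\mathbb R^{n+m}$, assertion (B) holds without any boundedness of $\{x^k\}$.

Indeed, pass to a subsequence with $e_k\to0$ and $(y^k,p^k)\to(y^*,p^*)$. Write the linear system
$$(x,y)\in C,\qquad y=y^*,\qquad L\le g(x,y,p^*)\le M$$
as $Az\le b$, with $z=(x,y)$. The points $z^k=(x^k,y^k)$ satisfy $Az^k\le b+o(1)$, so the system is consistent by Farkas' lemma. The infimum $\gamma$ of $f$ over it satisfies $\gamma\ge f_*\ge\beta_0>-\infty$.

The Kuhn–Tucker theorem [8, Theorem 28.2] says that if a finite convex function $f$ has a finite infimum $\gamma$ over $\{Az\le b\}$, then some $\lambda\ge0$ satisfies $f(z)+\langle\lambda,Az-b\rangle\ge\gamma$ for all $z$. Taking $z=z^k$ gives $\beta_k\ge f_*-o(1)$. Monotonicity and (2.3) now give (B).

## 3. The decoupling algorithm

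Now $P=S:=\{p\in\mathbb R^m_+:\sum_i p_i=1\}$, and $C$ may be unbounded. For $u,v\in S$, let $\varphi(u,v)$ be the minimum of $f$ over the points $(x,y)\in C$ with
$$g(x,y,u)\le M,\qquad g(x,y,v)\ge L. \tag{3.1}$$
For a subsimplex $\Delta$ with vertex set $V(\Delta)$, the bounds computed in [6] are
$$\beta(\Delta):=\min_{u,v\in V(\Delta)}\varphi(u,v),\qquad \alpha(\Delta):=\min_{u\in V(\Delta)}\varphi(u,u).$$
A finite $\alpha(\Delta)$ is the value of a feasible point of (ECP). The lower bound turns out to be exact.

**Lemma 3.1.** *If (3.1) holds, then $L\le g(x,y,p)\le M$ at the following point of the segment $[u,v]$:*
$$p:=\begin{cases}u,& g(x,y,u)\ge L,\\[1mm] u+\dfrac{L-g(x,y,u)}{\langle v-u,y\rangle}\,(v-u),& g(x,y,u)<L.\end{cases} \tag{3.2}$$
*Moreover, $\beta(\Delta)$ equals the optimal value of (ECP) with prices restricted to $\Delta$.*

*Proof.* The first case of (3.2) is immediate. In the second, the affine function $g(x,y,\cdot)$ is below $L$ at $u$ and at least $L$ at $v$, and $p$ is the point where it equals $L$. So any $(x,y)\in C$ satisfying (3.1) for two vertices of $\Delta$ has a feasible price in $\Delta$. Conversely, if it has such a price, then (3.1) holds at vertices $u$ and $v$ that respectively minimize and maximize $g(x,y,\cdot)$ on $\Delta$. The two problems therefore minimize $f$ over the same set. □

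**Algorithm 3.2** ([6, Algorithm 3.5]).

*Initial step.* Set $\alpha_0:=\alpha(S)$. Let $\Sigma_0:=\emptyset$ if $\alpha_0\le\beta(S)+\varepsilon$, and $\Sigma_0:=\{S\}$ otherwise.

*Iteration $k=0,1,\dots$*

*Step 1.* Stop if $\Sigma_k=\emptyset$. Otherwise select $\Delta^k\in\Sigma_k$ with least bound $\beta_k$. Let $(u^k,v^k)$ be a vertex pair attaining this bound, and $(x^k,y^k)$ a minimizer for $\varphi(u^k,v^k)$.

*Step 2.* Split $\Delta^k$ into $\Delta',\Delta''$ at $w^k:=(u^k+v^k)/2$, and set $\alpha_{k+1}:=\min\{\alpha_k,\alpha(\Delta'),\alpha(\Delta'')\}$.

*Step 3.* Form $\Sigma_{k+1}$ by replacing $\Delta^k$ with $\Delta',\Delta''$ and deleting every simplex with $\beta(\Delta)\ge\alpha_{k+1}$.

Ties in Step 1 are left open in [6]. The following way of resolving them is used only in part (iv) of the theorem.

**Tie-breaking (Rule 2).** Keep $(x^{k+1},y^{k+1}):=(x^k,y^k)$. Take $(u^{k+1},v^{k+1}):=(w^k,v^k)$ if $g(x^k,y^k,w^k)\le M$, and $(u^k,w^k)$ otherwise. Let $\Delta^{k+1}$ be the half of $\Delta^k$ having this edge.

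**Theorem 3.3.** *Suppose that (ECP) has an optimal solution. Let $p^k$ be given by (3.2) for $(x^k,y^k,u^k,v^k)$.*

*(i) If the algorithm stops, its incumbent is feasible and $\varepsilon$-optimal.*

*(ii) Whenever $\Sigma_k\neq\emptyset$, we have $\beta_k=f_*$, and $(x^k,y^k,p^k)$ solves (ECP).*

*(iii) In an infinite run, every cluster point of $\{(x^k,y^k,p^k)\}$ solves (ECP). So does every cluster point of a subsequence of $\{(x^k,y^k,u^k)\}$ with $u^k-v^k\to0$.*

*(iv) The choices of Rule 2 are permitted by Step 1. Under this rule the algorithm is finite, and $\Sigma_k\ne\emptyset$ implies $2^k(M-L)<\langle v^0-u^0,y^0\rangle$.*

*Proof.* Fix an optimal price $p^*$. By Lemma 3.1, every simplex has $\beta(\Delta)\ge f_*$, with equality if $p^*\in\Delta$. In particular, a stop at $k=0$ gives $\alpha_0\le f_*+\varepsilon$.

Suppose there is no such stop. While $\alpha_k>f_*$, no simplex containing $p^*$ is deleted, so $\Sigma_k$ contains one and $\beta_k=f_*$. Once $\alpha_k=f_*$, every simplex is deleted. This proves (i) and, with Lemma 3.1, also (ii). Part (iii) follows because the solution set is closed and $p^k\in[u^k,v^k]$.

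Rule 2 preserves both (3.1) and the value $f_*$. Its choices therefore attain the least possible bound, and are permitted whenever the algorithm continues. If $\Sigma_k\neq\emptyset$, then $\alpha_k>f_*$, so neither $u^k$ nor $v^k$ is a feasible price for $(x^0,y^0)$. By (3.1), $g(x^0,y^0,u^k)<L$ and $g(x^0,y^0,v^k)>M$. Hence
$$M-L<\langle v^k-u^k,y^0\rangle=2^{-k}\langle v^0-u^0,y^0\rangle ,$$
which proves (iv). □

**Remark 3.4.** By Lemma 3.1, branching is unnecessary for solving (ECP) on $S$. It suffices to solve the $m^2$ programs defining $\beta(S)$ and apply (3.2) once.

## 4. Two counterexamples

Both examples have a linear increasing utility, compact boxes of quantities, and no goods with known prices (equivalently, $x$ is fixed at $0$). Every choice made is permitted by the algorithms of [6].

**Example 4.1** (Assertion (C) fails for Algorithm 2.2 with $\varepsilon=0$). Take
$$C=Y=[0,1]^2,\quad P=[0,1]\times[1,5],\quad f(y)=-y_1-y_2,\quad L=1,\quad M=2 .$$
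Then $f_*=-2$, and $\bar y=(1,1)$ is the unique minimizer of $f$ on $Y$. For $j\ge0$, put $I_j=[0,2^{-j}]$ and $J_j=[2^{-j-1},2^{-j}]$. In each box below, $(\bar y,p)$ is feasible for (2.2), and hence optimal for it. Choose it as the computed solution.

| Box | $p$ | $g$ | Gap |
|---|---|---|---|
| $A_j=Y\times I_j\times[1,5]$ | $(2^{-j-1},1)$ | in $[1,2]$ | $4^{-j-1}$ |
| $A'_j=Y\times J_j\times[1,5]$ | $(2^{-j},3)$ | in $[3,4]$ | $4$ |
| $A''_j=Y\times J_j\times[1,3]$ | $(3\cdot2^{-j-2},1)$ | in $[1,2]$ | $4^{-j-2}$ |

Rule 1 splits $A_j$ into $A_{j+1}$ and $A'_j$. It splits $A'_j$ into $A''_j$ and $Y\times J_j\times[3,5]$. The last box contains no feasible point of (ECP) with $y=\bar y$, and all the listed gaps are positive. Thus $\alpha_k>-2$ throughout, and no listed box is deleted.

The algorithm may therefore select $A_0,A'_0,A_1,A'_1,\dots$, all of which have the least possible bound $-2$. The solutions in $A'_j$ converge to $(\bar y,(0,3))$, where $g=3>M$. This cluster point is infeasible.

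The proof in [6] looks for nested boxes inside a given convergent subsequence. Here no two of the boxes $A'_j$ are nested.

**Example 4.2** (Assertion (C) fails for Algorithm 3.2 with unrestricted ties). Take $0\le\varepsilon<1$ and
$$C=[0,2]\times[0,14]\times[0,10],\quad f(y)=-y_1-y_2-y_3,\quad L=7,\quad M=9 .$$
Put $\bar y=(2,14,10)$ and $\ell(p)=\langle p,\bar y\rangle$, and let $s^1,s^2,s^3$ be the unit vectors. Since $\ell(\frac12,\frac12,0)=8$, we have $f_*=f(\bar y)=-26$. Also $\varphi(u,v)=f_*$, attained at $\bar y$, whenever $\ell(u)\le9$ and $\ell(v)\ge7$.

If $\ell(w)\le6$, then $\varphi(w,w)=+\infty$. If $\ell(w)\ge10$, then any $y$ feasible at the price $w$ satisfies
$$1\le\langle w,\bar y-y\rangle\le\sum_i(\bar y_i-y_i)=f(y)-f_* .$$
So $\alpha_k\ge f_*+1$ as long as $\ell$ takes only the values $2,6,10,14$ at the generated vertices.

Let $q^0=s^3$ and $\Delta^k=\operatorname{conv}\{s^1,s^2,q^k\}$, where
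$$(u^k,v^k)=\begin{cases}(s^1,q^k),&k\text{ even},\\ (q^k,s^2),&k\text{ odd},\end{cases}\qquad q^{k+1}=\frac{u^k+v^k}{2}.$$
Then $\Delta^{k+1}$ is a half of $\Delta^k$, and $\ell(q^k)$ runs through $10,6,10,6,\dots$. Every chosen pair attains $f_*$, while $\alpha_k\ge f_*+1$. This is therefore a permitted infinite run, with $y^k=\bar y$. Since $\ell(u^k)\le6<L$ for all $k$, *no* cluster point of $\{(y^k,u^k)\}$ is feasible.

Here $\ell(v^k)-\ell(u^k)=8$ for all $k$, so the bisected edges do not shrink to zero. The example thus also refutes [6, Lemma 3.4] in the form stated there.

## 5. Conclusion

The analysis of the two algorithms rests on two elementary facts. A large gap forces the halving of a long edge, and an affine function takes all intermediate values on a segment. These facts give the theorems of [6], with finite termination, for the rectangular algorithm with positive tolerance and for the decoupling algorithm under Rule 2. In the other cases, the assertions about the returned point and the lower bounds remain true. The assertion about cluster points can fail, and it is restored by keeping the iterate of least gap or by correcting the price through (3.2).
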